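# Mining Backbones with Cycles: Tight Logarithmic Distortion for Graphs with a Hidden Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A *backbone* of a graph is a subgraph with few leaves and few cycles that passes near every vertex and respects distances. Vandaele, Saeys and De Bie (2020) mine forest-shaped backbones, and leave open how to add the missing cycles. We give algorithms that do so with provable guarantees.

We assume that a connected weighted graph $G$ is a thickening, of width $w$, of an unknown graph with $k$ leaves and $\beta$ independent cycles. This holds with $w=6\varepsilon$ if the edges of $G$ have length at most $\varepsilon$ and $G$ is at Gromov–Hausdorff distance less than $\varepsilon$ from a metric graph of that shape. The edges and cycles of the unknown graph may be arbitrarily short.

Put $\Lambda=\log_2(k+\beta+2)$. Given $G$ and $w$, a randomized polynomial-time algorithm finds a subgraph with at most $\beta$ cycles and at most $k+\beta$ leaves. Its stretch is $O(\Lambda)$, and its additive error and covering radius are $O(\Lambda w)$. In the worst case neither count can be lowered, and a logarithmic loss in stretch or error is unavoidable. Given also $k$ and $\beta$, a deterministic algorithm achieves the same counts with stretch $1+\eta$ and error $O(\Lambda w)\cdot(\beta+2)^{o(1)}$, for every fixed $\eta>0$. As a consequence, the least stretch of a spanner of an unweighted graph can be approximated within $O(\log n)$ under any edge budget, without exceeding the budget.

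**Keywords:** topological data analysis, graph mining, backbones, metric graph reconstruction, spanners, approximation algorithms

## 1. Introduction

*Motivation.* Graphs built from cell trajectories, GPS traces or earthquake locations often look like thickened copies of much simpler graphs. Vandaele et al. (2020) proposed to exhibit the simple graph as a subgraph of the data, called a backbone. They compute a spanning forest, and select from it an optimal subforest with a given number of leaves (the CLOF problem). Persistent homology then indicates which cycles are absent. They name the insertion of these cycles as an open task, and their evidence that the backbone resembles the underlying graph is experimental.

This leaves a basic question. *If a graph has a simple underlying shape, must it contain an equally simple subgraph that represents it faithfully, and can one be found efficiently?* We answer this question up to constant factors in the worst-case distortion.

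*Example.* Take a wheel with a long rim and many long, closely spaced spokes, and thicken it into a noisy network of tubes. A faithful backbone needs every cycle of the wheel, so there is no spare cycle with which to repair a local mistake. Now take a mesh whose cells are as small as the noise. Its cycles cannot be located, but most of them can be dispensed with. An input may mix the two situations freely. Our method opens cycles of the first kind one at a time. When it can go no further, we prove that everything left is of the second kind.

### 1.1 Contributions

All upper bounds concern a connected graph that has a model of width at most $w$ (Definition 2) with $k$ leaves and $\beta$ cycles. The algorithms do not see the model.

- We find a backbone with at most $\beta$ cycles, at most $k+\beta$ leaves, stretch $O(\Lambda)$ and error $O(\Lambda w)$ (Theorem 4). These bounds do not depend on the number of vertices.
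- With the same counts, we obtain stretch $1+\eta$. For fixed $\eta$, the error grows by a factor subpolynomial in $\beta$ (Theorem 5).
- We show that both counts, and the combined order of stretch and error in Theorem 4, are optimal in the worst case (Theorem 18).
- For a hidden metric graph whose girth exceeds the noise by a logarithmic factor, the backbone has the correct homotopy type and at most $k$ leaves (Corollary 16).
- For unweighted graphs, we extend the $O(\log n)$-approximation of minimum-stretch spanning trees to every edge budget (Corollary 17).

### 1.2 Related Work

#### 1.2.1 Metric Graph Reconstruction

Aanjaneya et al. (2012) recover a metric graph when its shortest edge is long compared with the noise $\varepsilon$. Chazal and Sun (2013) use Reeb graphs. Their Gromov–Hausdorff error is $O((\beta'+1)(N+1)\varepsilon)$, where $\beta'$ counts the cycles of the output and $N$ counts the short edges of the hidden graph. Mémoli and Okutan (2018) remove the dependence on short edges for inputs with at most $\beta$ cycles, with a factor linear in $\beta$.

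These methods return abstract graphs. We return subgraphs, and our error is subpolynomial in $\beta$. The Reeb graph bounds are purely additive, however, whereas ours allow a multiplicative stretch.

#### 1.2.2 Spanners

Emek and Peleg (2008) approximate the minimum-stretch spanning tree of an unweighted graph within $O(\log n)$. Dragan and Köhler (2014) derive this from tree decompositions with bags of small radius, and Bendele and Rautenbach (2020) make the error additive. These works essentially settle the case $\beta=0$ and are the closest to ours. Our forest construction adapts that of Bendele and Rautenbach, and our lower bound uses the graphs of Kratsch et al. (2003).

Near-additive spanners (Elkin and Peleg, 2004) and ultra-sparse emulators (Elkin and Matar, 2021) have sizes bounded in terms of the number of vertices. We must instead meet the exact cycle count of an unknown model. To our knowledge, no logarithmic guarantee was known under this constraint. We borrow the superclustering scheme of Elkin and Peleg, exponential shifts from Miller et al. (2013, 2015), and the counting of crossings between shortest paths from Coppersmith and Elkin (2006).

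#### 1.2.3 Coarse Graph Theory

Our models are graph decompositions (Diestel and Kühn, 2005) with bags of small diameter, as studied by Albrechtsen et al. (2023). We use a pointwise form of the bottleneck criterion of Manning (2005), together with layering arguments (Chepoi and Dragan, 2000; Berger and Seymour, 2024). Our cuts resemble the splitting of local cutvertices (Carmesin, 2022).

The coarse Erdős–Pósa theorem (Albrechtsen et al., 2026) hits all fat cycles with few balls when few of them lie far apart. Chakraborty and Vaxès (2026) obtain additive quasi-isometries under a bound on isometric path complexity. Neither result produces a subgraph with a prescribed number of cycles.

## 2. Methods

Section 2.1 states the main theorems. We then cut the graph open (Section 2.2), represent it by a core with an attached forest (Section 2.3), and thin the core (Section 2.4).

Graphs are finite and have positive edge lengths. The input $G=(V,E)$ is connected, while auxiliary graphs may be disconnected or have parallel edges. We write $c(H)$ for the number of components of $H$, and put
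$$\chi(H)=|V(H)|-|E(H)|,\qquad \beta(H)=c(H)-\chi(H).$$
The *number of cycles* always means $\beta(H)$. The set $N_r(S)$ consists of the vertices within distance $r$ of $S$, and $\partial S$ of the vertices outside $S$ with a neighbor in $S$. A vertex set is *connected* if it induces a connected subgraph. Constants in $O(\cdot)$ are absolute.

### 2.1 Backbones and Models

**Definition 1** *Let $s\ge1$ and $r\ge0$. An* $(s,r)$-backbone *of $G$ is a connected subgraph $B$ such that every vertex of $G$ is within distance $r$ of $B$, and*
$$d_B(u,v)\le s\,d_G(u,v)+r\qquad\text{for all }u,v\in V(B).$$

**Definition 2** *A* model of $G$ of width at most $w$ *is a graph $M$ with nonempty connected subgraphs $(M_v)_{v\in V}$ such that:*

1. *the union of the $M_v$ is $M$;*
2. *every edge $uv$ of $G$ has length at most $w$ and satisfies $M_u\cap M_v\ne\emptyset$;*
3. *$d_G(u,v)\le w$ whenever $M_u\cap M_v\neq\emptyset$.*

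The vertices of $M$ are called *nodes*. The *bag* of a node $m$ is $\{v:m\in M_v\}$, and we put $M(S)=\bigcup_{v\in S}M_v$. We will use the following immediate facts freely:

- Bags are nonempty, and the bags of adjacent nodes intersect.
- If $S$ is connected, so is $M(S)$.
- If $d_G(S,S')>w$, then $M(S)$ and $M(S')$ are disjoint.
- A graph and its model have equally many components.

A model carries no metric, so having one is a weak assumption.

**Proposition 3** *(a) Suppose all edges of $G$ have length at most $\varepsilon$, and $(V,d_G)$ is at Gromov–Hausdorff distance less than $\varepsilon$ from a finite metric graph $\Gamma$. Then a subdivision of $\Gamma$ is a model of width at most $6\varepsilon$.*

*(b) If $G$ is unweighted, a spanning subgraph $H$ with $d_H\le t\,d_G$ is a model of width at most $2t$.*

**Proof** See Appendix B. ■

**Theorem 4** *Suppose $G$ has a model of width at most $w$ with $k$ leaves and $\beta$ cycles, and let $\Lambda=\log_2(k+\beta+2)$. Given $G$ and $w$, a randomized algorithm finds, in expected polynomial time, an $(O(\Lambda),O(\Lambda w))$-backbone with at most $\beta$ cycles and at most $k+\beta$ leaves.*

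**Theorem 5** *Under the same assumption, let $0<\eta\le1/2$ and $\kappa=\log_2\log_2(\beta+4)$. Given $G,w,k,\beta$ and $\eta$, a deterministic polynomial-time algorithm finds a*
$$\big(1+\eta,\ \Lambda\,(\kappa/\eta)^{O(\kappa)}\,w\big)\text{-backbone}$$
*with at most $\beta$ cycles and at most $k+\beta$ leaves.*

Both algorithms first find a *spanning* subgraph with these cycle and distance bounds, and then prune it. For the rest of Section 2 we rescale so that $w=1$, and call a model of width at most $1$ a *unit model*.

### 2.2 Cutting a Graph Open

The next two definitions apply to any graph whose edges have length at most $1$. Fix a parameter $L\ge100$.

**Definition 6** *A vertex $x$ is* bypassed *if it lies on a shortest path whose ends are in the same component of $G-N_2(x)$.*

The ends may always be taken within distance $3$ of $x$, by shortening the path.

**Definition 7** *Let $p$ be a vertex and $D=N_3(p)$. The* sides *$C_1,\dots,C_j$ are those components of $G[N_4(p)\setminus N_2(p)]$ that are not contained in $D$. The* cut at $p$ *produces a graph $G^p$ as follows. Delete $D$ and add new vertices $p_1,\dots,p_j$, called* ports. *Reattach each edge between $D$ and $C_i\setminus D$ to $p_i$, keeping its length. The* gain *of the cut is*
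$$g=j-1-\big(c(G^p)-c(G)\big).$$
*The cut is* admissible *if $p$ is bypassed, $g\ge1$, and no bypassed vertex of $G^p$ is within distance $L$ of a new port.*

The last condition keeps cuts from obstructing one another. In the wheel, it forbids cutting a spoke next to an intact rim. The next lemma shows that the hidden model pays for every unit of gain.

**Lemma 8** *Let $M$ be a unit model of a graph $G$.*

*(a) If $x$ is bypassed, then $M(N_1(x))$ contains an edge that lies on a cycle of $M$.*

*(b) After a cut of gain $g$, the graph $G^p$ has a unit model $M^p$ with $\beta(M^p)\le\beta(M)-g$. Equality holds if $M(D)$ is a tree.*

**Proof** See Appendix B. ■

The following theorem is the central step. When no admissible cut remains, the unresolved part of the graph is small compared with the number of cycles not yet spent.

**Theorem 9** *Let $G$ have a unit model with $\beta$ cycles. Make admissible cuts, in any order, until none remains. Let $X$ be the resulting graph and $b$ the total gain. Then $b\le\beta$, and:*

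*(a) the deleted sets are balls of radius $3$ in $G$, at pairwise distance more than $L-3$;*

*(b) the bypassed vertices of $X$ are covered by at most $2(\beta-b)$ balls of radius $L+5$ in $X$;*

*(c) each component of $X$ contains at most $2b$ ports.*

**Proof** See Appendix B. ■

Every edge of $X$ is an edge of $G$. The *lift* $\widehat Y$ of a spanning subgraph $Y\subseteq X$ consists of the edges of $Y$ and a shortest-path tree of each deleted ball, rooted at its center.

**Lemma 10** *If $d_Y\le s\,d_X+a$, then $\widehat Y$ is a connected spanning subgraph of $G$ with $\beta(\widehat Y)=\beta(Y)+b$, and*
$$d_{\widehat Y}\le(1+12/L)\big((s+2a/L)\,d_G+2a\big)+6.$$

**Proof** See Appendix B. ■

### 2.3 A Forest Representation around a Small Core

The model limits the number of directions in which the graph can extend.

**Lemma 11** *Let $G$ have a unit model $M$ with $k$ leaves and $\beta$ cycles, and let $W$ be a nonempty connected vertex set. At most $k+\beta-\beta(M(W))$ components of $G-W$ contain a vertex at distance more than $2$ from $W$.*

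**Proof** See Appendix B. ■

We now connect the bypassed vertices into a core and grow a forest from it. As in the greedy solution of CLOF, the forest grows by whole paths. We choose each path to halve the number of unexplored directions, so that $O(\Lambda)$ rounds suffice.

**Proposition 12** *Let $G$ have a unit model with $k$ leaves and $\beta$ cycles, and let $X,b$ be as in Theorem 9. One can compute a spanning subgraph $Y\subseteq X$ and a set $S$ of at most $4(\beta-b)$ vertices, called* hubs, *such that:*

1. *$d_Y\le(1+4/L)\,d_X+O(\Lambda)$;*
2. *every vertex on a cycle of $Y$ is within $Y$-distance $O(L)$ of $S$;*
3. *if $d_X(u,v)\le2$, then a shortest $u$–$v$ path in $Y$ consists of bridges of $Y$, apart from one subpath of length at most $100$.*

**Proof** See Appendix B. ■

### 2.4 From the Representation to the Backbone

#### 2.4.1 Spending the Remaining Cycles

Closing the cuts costs $b$ cycles, so at least $|S|/4$ remain available. There are two ways to spend them.

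**Lemma 13** *For $L=100$, one can find in expected polynomial time a spanning subgraph $H\subseteq Y$ with $\beta(H)\le|S|/4$ and $d_H\le O(\Lambda)(d_X+1)$.*

**Proof** See Appendix B. ■

The second way proceeds in rounds. We track the cycles not confined to the neighborhood of the hubs through the *excess*
$$\operatorname{ex}(Y,S,R)=\beta(Y)-\beta\big(Y[N_R(S)]\big),$$
where the neighborhood is taken in $Y$.

**Lemma 14** *Let $Y$ be any connected graph with edges of length at most $1$. Let $S\subseteq V(Y)$, $R\ge1$, $0<\theta\le1$, and let $t\ge2$ be an integer. One can compute a spanning subgraph $Y'$ and a set $S'\subseteq S$ with $|S'|\le|S|/t$, such that*
$$d_{Y'}\le(1+\theta)d_Y+12R,\qquad \operatorname{ex}(Y',S',300R/\theta)\le\operatorname{ex}(Y,S,R)+t^5|S|.$$
*For $t=2$, the term $t^5|S|$ may be omitted.*

**Proof** See Appendix B. ■

#### 2.4.2 Pruning

**Lemma 15** *Let $G$ have a unit model $M$ with $k$ leaves and $\beta$ cycles. Let $H$ be a spanning subgraph with $d_H(u,v)\le\tau$ for every edge $uv$ of $G$. By repeatedly deleting leaves of $H$, one can compute a subgraph $B$ with at most $k+\beta-\beta(M(V(B)))$ leaves, such that every vertex is within $G$-distance $2\tau+3$ of $B$.*

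**Proof** See Appendix B. ■

Deleting leaves changes neither the cycles nor the distances between the remaining vertices.

#### 2.4.3 Proofs of the Main Theorems

**Proof of Theorem 4** Take $L=100$, and apply Theorem 9, Proposition 12 and Lemma 13. By Lemma 10, the lift $\widehat H$ has at most $|S|/4+b\le\beta$ cycles and satisfies $d_{\widehat H}\le O(\Lambda)(d_G+1)$. Apply Lemma 15 with $\tau=O(\Lambda)$. ■

**Proof of Theorem 5** Take $L=C\Lambda/\eta$ for a large constant $C$, and let $Y,S$ come from Proposition 12. Lemma 10 gives
$$d_{\widehat Y}\le(1+\eta/3)d_G+O(\Lambda).$$

Replace any hub that is a port by the center of its ball. Each cycle of $Y$ extends, through the trees of the deleted balls, to an element of the mod 2 cycle space of $\widehat Y$. Independent cycles stay independent, and the extensions lie within $\widehat Y$-distance $R=O(L)$ of $S$. Hence
$$\operatorname{ex}(\widehat Y,S,R)\le\beta(\widehat Y)-\beta(Y)=b.$$

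Put $n_0=|S|$ and iterate Lemma 14, starting from $\widehat Y$. Ten rounds with $t=2$ leave at most $2^{-10}n_0$ hubs and add no excess. From then on, when the bound on the number of hubs is $2^{-a}n_0$, use $t=2^{\lfloor a/10\rfloor}$. This adds at most $2^{-a/2}n_0$ to the excess, and replaces $a$ by $a+\lfloor a/10\rfloor\ge1.05a$.

After $O(\kappa)$ rounds no hub remains. The excess is then the number of cycles, and it is at most
$$b+n_0\sum_{a\ge10}2^{-a/2}\le b+n_0/4\le\beta.$$

Use $\theta=\eta/(C\kappa)$ throughout. For large $C$, the rounds multiply the stretch by at most $1+\eta/3$ in total. The additive error is $O(L)(300/\theta)^{O(\kappa)}=\Lambda(\kappa/\eta)^{O(\kappa)}$. Lemma 15 completes the proof. ■

## 3. Consequences and Lower Bounds

### 3.1 Recovering the Cycles

**Corollary 16** *In the setting of Proposition 3(a), let $\Gamma$ have $k$ leaves and $\beta$ cycles. Suppose every cycle of $\Gamma$ is longer than $C\Lambda\varepsilon$, for a sufficiently large absolute constant $C$. Then the backbone of Theorem 4, computed with $w=6\varepsilon$, is homotopy equivalent to $\Gamma$ and has at most $k$ leaves.*

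**Proof** See Appendix B. ■

The edges of $\Gamma$ may still be much shorter than the noise.

### 3.2 Spanners with an Edge Budget

**Corollary 17** *Let $G$ be a connected unweighted graph on $n$ vertices, and let $\mu\ge n-1$. Let $t^*$ be the least stretch of a spanning subgraph with at most $\mu$ edges. In expected polynomial time, one can find a spanning subgraph with at most $\mu$ edges and stretch $O(t^*\log n)$.*

**Proof** By Proposition 3(b), an optimal subgraph is a model of width at most $2t^*$. It has at most $\mu-n+1$ cycles, and $\Lambda=O(\log n)$. Run the algorithm of Theorem 4 without pruning for $w=1,\dots,2n$. Every run terminates (Appendix A). Among the outputs that meet the budget, return one of least stretch. ■

The case $\mu=n-1$ recovers the approximation ratio of Emek and Peleg (2008).

### 3.3 Optimality

**Theorem 18** *Let $k+\beta\ge6$. Consider unweighted graphs that have a unit model with $k$ leaves and $\beta$ cycles.*

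*(a) In some such graph, every $(s,r)$-backbone with at most $\beta$ cycles has $s+r\ge\log_2(k+\beta)-1$.*

*(b) For any $s$ and $r$, there is such a graph whose $(s,r)$-backbones all have at least $\beta$ cycles, and one whose $(s,r)$-backbones all have at least $k+\beta$ leaves.*

**Proof** See Appendix B. ■

## 4. Discussion and Conclusion

For a graph with a model of width $w$, $k$ leaves and $\beta$ cycles, a backbone can be found without exceeding $\beta$ cycles. The best value of $s+r/w$ that can be guaranteed is $\Theta(\log(k+\beta+2))$, and it is attained in expected polynomial time. Forest representations remain central to the construction. They are applied after the graph has been cut open, and around a core that the unspent cycles can pay for.

Our assumption covers every vertex and edge of the input. An outlier that creates a real shortcut must therefore be accounted for in the model. We have not implemented the algorithms or optimized their constants, and we prove nothing about the particular forests used by Vandaele et al. (2020).

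## 5. Further Work

*Scalability.* Testing admissibility directly is expensive. A near-linear implementation would be needed for large data sets.

*Near-isometric backbones.* For fixed $\eta$, a gap remains between the logarithmic lower bound and the error in Theorem 5.

*Outliers.* A local core measure, such as the boundary coefficient, might allow similar guarantees when a small part of the graph need not fit the model.

## Appendix A. Algorithms and Computational Costs

We count arithmetic operations and random draws at unit cost. The bypassed vertices can be found from all-pairs distances and one component computation per vertex. Admissibility is tested by performing the cut. Each admissible cut lowers the cycle rank of the current graph, so there are at most $|E|$ cuts.

The remaining steps use polynomially many shortest-path and component computations. The random experiment in Lemma 13 has a checkable outcome and succeeds with probability at least $1/2$.

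The model serves only to bound the numbers of cycles, hubs, tips and leaves. Hence the algorithm of Theorem 4 runs in expected polynomial time for every $w$ that is at least the longest edge length.

## Appendix B. Theorems and Proofs

When choosing shortest paths, we break ties by an infinitesimal perturbation of the lengths. Two chosen paths in the same graph then meet in a subpath or not at all. Adding a path to a graph raises its cycle rank by at most the number of components of their intersection. Consequently:

**(P)** A union of chosen shortest paths has cycle rank at most the number of intersecting pairs among them.

**Proof of Proposition 3** (a) Take a correspondence of distortion at most $2\varepsilon$, and let $\varphi(v)\in\Gamma$ correspond to $v$. Let $M_v$ be the closed ball of radius $2\varepsilon$ about $\varphi(v)$, and subdivide $\Gamma$ so that these balls are subgraphs. They cover $\Gamma$. Adjacent vertices have images within $3\varepsilon$, so their balls meet. If $M_u$ meets $M_v$, then $d_G(u,v)\le6\varepsilon$.

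(b) Let $M_v$ be the subgraph of $H$ induced by the $H$-ball of radius $t$ about $v$. It contains every $H$-edge at $v$ and every $G$-neighbor of $v$. Intersecting balls have centers within $2t$. ■

**Proof of Lemma 8** (a) Let $P$ be a shortest path through $x$ whose ends are joined by a path $Q$ avoiding $N_2(x)$. Split the vertices of $P$ into consecutive parts $P_1,I,P_2$, where $I=P\cap N_{1/2}(x)$.

The graphs $M(P_1)$ and $M(P_2)$ are disjoint, and the connected graph $M(I)$ meets both. Let $J$ be a minimal path between them in $M(I)$. No edge of $J$ lies in $M(P_1)\cup M(P_2)$. No edge of $J$ lies in $M(Q)$ either, since $d(I,Q)>1$. As $M(P_1\cup Q\cup P_2)$ is connected, $J$ lies on a cycle.

(b) We use one observation repeatedly. A path of length at most $1$ that meets both $D$ and its complement lies in a single side.

Let $M'=M(V\setminus D)$, and let $K_1,\dots,K_q$ be the components of $M'\cap M(D)$. The bag of a node in this intersection meets both $D$ and its complement, so it lies in one side. Adjacent bags intersect, so each $K_l$ belongs to one side.

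Form $M^p$ from $M'$ by adding nodes $o_1,\dots,o_j$, and joining $o_i$ by one edge to each $K_l$ that belongs to $C_i$. Keep $M_v$ for $v\notin D$. Assign to $p_i$ the node $o_i$, its edges, and the $K_l$ belonging to $C_i$.

Conditions 1 and 2 of Definition 2 hold by construction. For condition 3, the subgraphs of distinct new ports are disjoint. Any other intersecting pair comes from two vertices of $G$ sharing a bag, at least one of them outside $D$. By the observation, a shortest path between them yields a walk of length at most $1$ in $G^p$.

Finally, $\chi(M^p)=\chi(M')+j-q$, while
$$\chi(M)=\chi(M')+1-\beta(M(D))-q+\beta(M'\cap M(D))\le\chi(M')+1-q,$$
with equality if $M(D)$ is a tree. Thus $\chi(M^p)\ge\chi(M)+j-1$. Since $\beta=c-\chi$, this is the claim. ■

**Proof of Theorem 9** By Lemma 8(b), $X$ has a unit model with at most $\beta-b$ cycles. In particular $b\le\beta$.

(a) We show by induction that every bypassed vertex is farther than $L$ from every port. Let $y$ be bypassed after an admissible cut with deleted set $D$. It is farther than $L$ from the new ports, so the paths of length at most $L$ from $y$ are the same before and after the cut.

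Take a witnessing shortest path with ends within $3$ of $y$. It was also shortest before the cut. The bypass existed before as well, once its passages through new ports are routed through $D$. So $y$ was already bypassed, and by induction it is farther than $L$ from the old ports.

Each cut is therefore centered farther than $L$ from all earlier deleted sets, which gives (a).

(b) Let $M$ now denote the model of $X$. In its 2-core, mark every node of degree at least three, and one node in each component that is a cycle. This marks at most $2\beta(M)$ nodes. Each component of $M$ minus the marked nodes is a tree, joined to the marked nodes by at most two edges.

Choose one vertex from the bag of each marked node. Suppose some bypassed vertex $p$ is farther than $L+5$ from all chosen vertices. We show that the cut at $p$ is admissible, a contradiction.

The connected graph $M(N_{L+4}(p))$ contains no marked node, so it lies in one of these trees $T$. By Lemma 8(a), some edge $e$ of $M(N_1(p))$ lies on a cycle. Hence $T$ has two attaching edges, at nodes $m_1$ and $m_2$, and $e$ separates $m_1$ from $m_2$ in $T$. In the notation of Lemma 8, $e$ lies neither in $M'$ nor in any $M(C_i)$, and $M(D)$ is a subtree of $T$.

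Let $T'\subseteq M^p$ consist of $T\cap M'$ and the nodes $o_i$ with their edges. Two subtrees of a tree have connected or empty intersection, so each component of $T\cap M'$ contains at most one $K_l$. Therefore $T'$ is a forest.

A cycle of $M^p$ using an edge of $T'$ would thus contain an $m_1$–$m_2$ path in $T'$. Replace each passage through $o_i$ by a path in the connected graph $M(C_i)\subseteq T-e$. This gives an $m_1$–$m_2$ walk in $T-e$, which is impossible. So no edge of $T'$ lies on a cycle of $M^p$.

It follows that all cycles of $M^p$ lie in $M'\subseteq M-e$, so $\beta(M^p)<\beta(M)$. The equality case of Lemma 8(b) gives $g\ge1$.

Now let $y$ be within $L$ of a new port. Every vertex of $N_1(y)$ is a new port or was within $L+4$ of $p$. Hence $M^p(N_1(y))\subseteq T'$, and $y$ is not bypassed by Lemma 8(a). The cut is admissible.

(c) Form the bipartite multigraph on the cuts and the components of $X$, with one edge per port. It is connected and has cycle rank $b$. There are at most $b$ cuts, so a component has at most $b$ distinct neighbors, and at most $b$ further parallel edges. ■

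**Proof of Lemma 10** Contracting the trees of the balls in $\widehat Y$ gives $Y$ with the ports of each cut identified. Since $Y$ has the same components as $X$, this graph is connected. The identifications lower $\chi$ by $\sum(j-1)=b+c(X)-1$, which gives $\beta(\widehat Y)=\beta(Y)+b$.

A shortest path of length $\ell$ in $G$ meets at most $1+2\ell/L$ balls. Whenever it enters a ball, skip to its last vertex in that ball. What remains is at most $2+2\ell/L$ paths of $X$. Replacing them by paths of $Y$ gives a walk in the contracted graph, of length at most
$$\ell'=(s+2a/L)\ell+2a.$$
Shorten this walk to a path. It visits at most $1+2\ell'/L$ contracted balls, and expanding each costs at most $6$. ■

**Proof of Lemma 11** Let $W'=N_1(W)$, so that $M(W')$ is connected. The bag of a node outside $M(W')$ avoids $W'$ and has diameter at most $1$. It therefore lies in one component of $G-W$. Since adjacent bags intersect, each component $J$ of $M-V(M(W'))$ belongs to a single component of $G-W$.

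If $d(x,W)>2$, then $M_x$ avoids $M(W')$, so some $J$ belongs to the component of $x$. It remains to count the $J$. If $J$ is a tree attached by one edge, it contains a leaf of $M$. Every other $J$ contributes at least one to $\beta-\beta(M(W'))$, and $\beta(M(W'))\ge\beta(M(W))$. ■

**Proof of Proposition 12** Put $\rho=2L+10$ and $\alpha=1+4/L$. Let $S_0$ be a maximal set of bypassed vertices at pairwise distance more than $\rho$. By Theorem 9(b), $|S_0|\le2(\beta-b)$. We treat each component of $X$ separately, and write $d=d_X$.

*Step 1: the core.* If the component has no bypassed vertex, let $Y_0$ be a single vertex and $U=V(Y_0)$.

Otherwise, start from one vertex of $S_0$, and join each further one to the current tree by a shortest path to that tree. Call these paths *segments* and their union $T$. The hubs are the vertices of $S_0$ and the ends of segments, so $|S|\le2|S_0|$. Put $f(x)=d(x,S)$.

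A vertex of $T$ that is not a hub lies on exactly one segment. Moreover,
$$\text{if no segment contains both }x,y\in T,\text{ then }f(x)\le2d(x,y).\tag{1}$$
Indeed, whichever of the two lies on the later segment is within $d(x,y)$ of the point where that segment is attached.

Let $U_0=V(T)\cup N_\rho(S)$ and $U=N_2(U_0)$. Both sets are connected and contain all bypassed vertices. The graph $Y_0$ on $U$ consists of:

- the tree $T$;
- every edge of $X[U]$ with $f\le3\rho$ at both ends;
- a shortest-path forest joining $U\setminus U_0$ to $U_0$.

We claim that
$$d_{Y_0}\le\alpha d+20\quad\text{on }U.\tag{2}$$
Let $P$ be a shortest path with ends in $U_0$. For each $x\in P$, either $x$ is bypassed or $N_2(x)$ meets the connected set $U_0$. Thus $P\subseteq X[U]$.

Consider the maximal subpaths of $P$ on which $f>2\rho$, keeping only those on which $f$ somewhere exceeds $3\rho$. They contain all edges of $P$ missing from $Y_0$. Each is either all of $P$ or has length at least $\rho-1$.

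The forest sends each vertex of such a subpath to a vertex of $T$ within distance $2$. Consecutive images are within $5$, so by (1) all images lie on one segment. Segments are shortest paths, so the subpath can be replaced in $Y_0$ at extra cost at most $8$. This gives $d_{Y_0}\le\alpha d+8$ on $U_0$, and (2) follows.

Next, we show that every vertex on a cycle of $Y_0$ has $f\le3\rho+10$. A vertex outside $T$ with $f>3\rho+2$ lies on no cycle, since it and its forest descendants form a pendant tree. Suppose a cycle passes through $x$ with $f(x)>3\rho+10$. Its vertices within $4$ of $x$ lie in $T$, and by (1) on the segment of $x$. So the cycle follows that segment out of $N_2(x)$ in both directions, and the rest of the cycle avoids $N_2(x)$. Then $x$ is bypassed, contradicting $f(x)>\rho$.

We will obtain $Y$ by attaching trees to $Y_0$. Together with (2), this proves property 2.

*Step 2: boundaries are small.* Let $W\supseteq U$ be connected, and put $h_W=d(\cdot,W)$. We claim that
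$$\operatorname{diam}\partial C\le11\quad\text{for every }t\ge6\text{ and every component }C\text{ of }\{h_W>t\}.\tag{3}$$
Take $u,v\in\partial C$, with shortest paths $P_u,P_v$ to $W$. Choose $x\in P_u$ with $2<d(u,x)\le3$. Then $t-4<h_W(x)<t-2$, so $N_2(x)$ avoids $u$, $C$ and $W$.

Walk from $u$ through $C$ to $v$, down $P_v$, and within $W$ to the end of $P_u$. Since $x$ is not bypassed, this walk meets $N_2(x)$, necessarily at some $y\in P_v$. Then $d(v,y)=h_W(v)-h_W(y)<6$, and $d(u,v)\le3+2+6$.

*Step 3: tips.* Call $C$ *deep* if it is a component of $\{h_U>t\}$ for some $t\ge6$, and has a vertex farther than $2$ from $\partial C$. Choose one vertex, a *tip*, in each minimal deep set.

The minimal deep sets are disjoint and pairwise nonadjacent. Removing any family of them leaves the component connected, because shortest paths from the remaining vertices to $U$ avoid them. At most $2\beta$ of them contain a port, by Theorem 9(c). The others are vertex sets of $G$ whose removal leaves $G$ connected, so Lemma 11 bounds their number by $k+\beta$. There are thus at most $k+3\beta$ tips.

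Any connected set containing $U$ and all tips is within $15$ of every vertex $x$. This is clear if $h_U(x)<9$. Otherwise, the component $C$ of $\{h_U>h_U(x)-3\}$ containing $x$ is deep, so it contains a tip. The connected set then meets $\partial C$. Since $d(x,\partial C)\le4$, (3) gives the bound.

*Step 4: growth.* Let $W$ be the vertex set of the current subgraph, initially $U$. To *attach* a set of vertices is to add their paths to $W$ from one shortest-path forest rooted at $W$. This creates no cycle. First attach $N_6(U)$.

Call the components of $\{h_W>12\}$ *branches*. In each round, select one tip in every branch $C$ that contains tips, as follows. The components of the sets $\{h_W>t\}$, $t\ge12$, that contain more than half of the tips of $C$ form a chain. Select a tip in its smallest member. Then attach all selected tips.

Each new branch $C'\subseteq C$ contains at most half of the tips of $C$. Suppose not, and let $z$ minimize the old function $h_W$ on $C'$. For $t$ just below $h_W(z)$, the component $C''$ of $\{h_W>t\}$ containing $C'$ contains the selected tip, and $z$ has a neighbor in $\partial C''$. The new path meets $\partial C''$. By (3) it passes within $12$ of $z$, contradicting $z\in C'$.

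After $O(\Lambda)$ rounds, all tips are within $12$ of $W$. By Step 3, all vertices are then within $27$ of $W$. Attach them to obtain $Y$.

For property 1, suppose distances in the current subgraph are at most $\alpha d+a$. We show that one attachment raises $a$ by $O(1)$. This is clear for the first and last attachments, whose paths have bounded length.

In a round, take vertices $u,v$ of the enlarged subgraph, with forest roots $u^*,v^*\in W$. If they lie in the same branch, they lie on one added shortest path, and their distance is exact.

Otherwise let $P$ be a shortest $u$–$v$ path. Let $u'$ be its first vertex outside the branch of $u$, or $u'=u$ if $u$ lies in no branch. Define $v'$ symmetrically from the other end. Then $u'$ comes no later than $v'$ on $P$. By (3), both $d(u',u^*)$ and $d(v',v^*)$ are at most $23$. Hence
$$d(u,u^*)+d(u^*,v^*)+d(v^*,v)\le d(u,v)+92,$$
and $a$ grows by at most $92\alpha$. Property 1 follows.

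For property 3, consider roots in $U$. A vertex in a component $C$ of $\{h_U>6\}$ has its root within $6$ of $\partial C$, because $N_6(U)$ was attached first. Let $d(u,v)\le2$. If $u$ and $v$ lie in the same such component, their roots are within $23$ by (3). Otherwise, each is within $2+11+6$ of its own root. In both cases the roots are within $40$, so by (2) their $Y_0$-distance is at most $100$. All edges of $Y$ outside $Y_0$ are bridges. ■

**Proof of Lemma 13** Distances are in $Y$ unless marked otherwise. Let $c_0$ be an absolute constant such that every vertex on a cycle is within $c_0$ of $S$. Components without hubs are trees, and we keep them. In particular we may assume $S\ne\emptyset$.

Give each hub $x$ an independent exponential variable $\delta_x$ of rate $\lambda$, a small constant. Assign each vertex $v$ to the hub minimizing $d(v,x)-\delta_x$, its *center*. This defines clusters. The shortest path from $v$ to its center stays in its cluster. Its length is the *depth* of $v$, and its first edge is the *parent edge* of $v$.

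Suppose two distinct clusters contain vertices that lie on cycles and are within $100$ of each other. Choose one such pair for these two clusters, and call the shortest path between them a *link*.

For each link and each cluster meeting it, take a common vertex of least depth. Follow its parent edges until length $1$ is covered or the center is reached. Call this path a *ramp*. Its length is at most $2$.

Let $H$ consist of all links and ramps, all bridges of $Y$, and the parent edges of all vertices that lie on no link.

*Cycles.* Let $K$ be the union of the links and ramps. Bridges of $Y$ create no cycles. Neither do the parent edges of vertices outside $K$, as one sees by adding these vertices in order of depth. Any other parent edge of $H$ outside $K$ starts at the last vertex of a ramp. By (P), $\beta(H)$ is at most the number of ramps plus the number of intersecting pairs of links and ramps.

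Charge each link, with its ramps, to a hub $x$ within $c_0$ of one of its ends. Put $R=c_0+300$, and let $j_x$ be the number of clusters meeting $N_R(x)$. Every path meeting a path charged to $x$ is a link inside $N_R(x)$, or a ramp of such a link. There are at most $\binom{j_x}{2}(j_x+1)\le j_x^3$ of these. Therefore
$$\beta(H)\le\sum_{x\in S:\ j_x\ge2}j_x^6.$$

We use the tail estimate of Miller et al. (2015). If the cluster of $y$ meets $N_R(x)$, then $d(x,y)-\delta_y$ is within $2R$ of its minimum over all hubs. Condition on the $j$-th smallest of these values, and on which hubs have smaller values. By memorylessness, each of those $j-1$ values is within $2R$ of the $j$-th with probability at most $q=1-e^{-2\lambda R}$, independently. Thus $\Pr(j_x\ge j)\le q^{j-1}$.

Choose $\lambda$ so that $\sum_{j\ge2}j^6q^{j-1}\le1/16$. By Markov's inequality and a union bound, with probability at least $1/2$ we have both
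$$\beta(H)\le|S|/4\qquad\text{and}\qquad\max_x\delta_x\le\lambda^{-1}\ln(4|S|).$$
Repeat the experiment until both hold. Every vertex on a cycle of $Y$ then has depth at most $c_0+\max_x\delta_x=O(\Lambda)$.

*Distances.* From any vertex, follow parent edges until the center or a link is reached. At a link, move along it to the ramp of the same cluster, descend that ramp, and continue. Each such detour travels at most $100$ along the link, and lowers the depth by at least $1$ or reaches the center. So a vertex of depth $z$ is within $H$-distance $101z+100$ of its center.

It follows that two vertices on cycles of $Y$, within $100$ of each other, are at $H$-distance $O(\Lambda)$. One passes through their centers and, if these differ, the link between the two clusters. Properties 1 and 3 of Proposition 12 now give $d_H(u,v)=O(\Lambda)$ whenever $d_X(u,v)\le2$. Finally, any shortest path of length $\ell$ in $X$ splits into at most $\ell+1$ pieces of length at most $2$. ■

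**Proof of Lemma 14** Put $\Delta=20R/\theta$. Call a hub $x$ *crowded* if $N_{2\Delta}(x)$ contains at least $t$ hubs, and *sparse* otherwise. Let $S'$ be a maximal set of crowded hubs at pairwise distance more than $4\Delta$. Their balls of radius $2\Delta$ are disjoint, so $|S'|\le|S|/t$.

Let $Z=Y[N_R(S)]$. Divide its vertices into cells by nearest hub, with parent edges leading toward that hub. Let $Z_c$ be induced by the cells of crowded hubs.

Each sparse hub $x$ *owns* two kinds of shortest paths:

- a *highway* to each other hub within distance $\Delta$;
- for each highway meeting the cell of $x$, a *ramp* from one common vertex to $x$.

Let $K$ be the union of all these paths. Obtain $Y'$ by deleting all edges of $Z$ except those of $Z_c\cup K$ and the parent edges of vertices outside $K$.

*Distances.* A vertex in the cell of a sparse hub $x$ reaches $x$ within length $4R$ in $Y'$. It follows parent edges to $x$ or to $K$. If it arrives on a highway, it travels at most $2R$ along it to a ramp, and then takes the ramp.

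Every deleted edge has an end in the cell of a sparse hub $x$. If its other end lies in the cell of a crowded hub $y$, that end reaches $y$ within $R$, and then $x$ by a highway of length at most $3R$. So each end of a deleted edge has a sparse hub within $2R$ in $Y$ and within $4R$ in $Y'$.

Consider a shortest path of length at most $\Delta-4R$. Reroute the part from its first to its last deleted edge through the two corresponding hubs, which coincide or are joined by a highway. The extra cost is at most $12R$. Any shortest path splits into pieces of length between $12R/\theta$ and $12R/\theta+1$, and one shorter piece. This proves the distance bound, and shows that $Y'$ is connected.

*Cycles.* A highway meeting the cell of a sparse hub has both ends within $2\Delta$ of that hub. Hence each sparse hub owns at most $t^2$ paths, and none if $t=2$. Intersecting paths have owners within $2\Delta$. The number $I$ of intersecting pairs is therefore at most $t^5|S|$, and is zero if $t=2$.

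Let $Z^-$ be $Z\cup K$ without the deleted edges. Each deletion lowers $\beta(Y)$ by exactly one, and $\beta(Z\cup K)$ by at most one. So
$$\beta(Y')\le\beta(Y)-\beta(Z\cup K)+\beta(Z^-)\le\operatorname{ex}(Y,S,R)+\beta(Z^-).$$
The parent edges outside $Z_c\cup K$ create no cycles, so $\beta(Z^-)=\beta(Z_c\cup K)$.

Let $Z'$ be the union of $Z_c$ and all highways and ramps that meet it. Adding the other paths one at a time, as in (P), gives $\beta(Z_c\cup K)\le\beta(Z')+I$. The subgraph $Z'\subseteq Y'$ lies within $6\Delta$ of $S'$ in $Y$, and hence within $13\Delta\le300R/\theta$ in $Y'$. Thus the new excess is at most
$$\beta(Y')-\beta(Z')\le\operatorname{ex}(Y,S,R)+I.\qquad■$$

**Proof of Lemma 15** Start with $B=H$ and the identity map $\pi:V\to V(B)$. While some leaf $v$ of $B$ has all of $\pi^{-1}(v)$ within $G$-distance $2\tau+2$ of $v$, delete $v$ and redirect $\pi^{-1}(v)$ to its neighbor. Throughout, $d_G(x,\pi(x))\le2\tau+3$.

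Every $H$-path leaving $\pi^{-1}(v)$ passes through $v$. So every $G$-edge leaving $\pi^{-1}(v)$ has both ends within $\tau$ of $v$.

At the end, put $W=N_\tau(V(B))$ in $G$. Each leaf $v$ has some $x\in\pi^{-1}(v)$ with $d_G(x,v)>2\tau+2$. Any path from $x$ to $B$ passes within $\tau$ of $v$, so $d_G(x,W)>2$. The component of $x$ in $G-W$ lies inside $\pi^{-1}(v)$. Distinct leaves therefore give distinct components, and Lemma 11 applies. ■

**Proof of Corollary 16** Extend the map $\varphi$ from the proof of Proposition 3 by sending edges to shortest paths, which have length at most $3\varepsilon$. Then $\varphi(B)\subseteq M(V(B))$.

Divide any loop of $\Gamma$ into arcs of length at most $\varepsilon$. For each division point, choose a vertex of $B$ whose image is within $O(\Lambda\varepsilon)$ of it. To join consecutive choices, use the spanning subgraph $\widehat H$ from Theorem 4 and the pruning map $\pi$. Specifically, let the choices be $\pi(v_i)$, where $v_i$ corresponds to the $i$-th division point. Since $d_G(v_i,v_{i+1})\le3\varepsilon$,
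$$d_B(\pi(v_i),\pi(v_{i+1}))\le d_{\widehat H}(v_i,v_{i+1})=O(\Lambda\varepsilon).$$

The loop therefore differs from the image of a closed walk in $B$ by loops lying in balls of radius $O(\Lambda\varepsilon)$. For large $C$, these balls are trees. Hence $\varphi$ maps $H_1(B)$ onto $H_1(\Gamma)$.

This gives $\beta(B)=\beta$, so $B$ and $\Gamma$ are homotopy equivalent. It also gives $\beta(M(V(B)))=\beta$, so Lemma 15 bounds the number of leaves by $k$. ■

**Proof of Theorem 18** Let $h=\lfloor\log_2((k+\beta)/3)\rfloor\ge1$. Start from a triangle and, $h$ times, add a new triangle on every outer edge. This is the outerplanar graph $F$ of Kratsch et al. (2003), with $3\cdot2^h\le k+\beta$ vertices. Attach $k$ paths and $\beta$ cycles of length $\ell$ to $F$, each at a single vertex, so that every vertex receives at least one.

The model has a node for each triangle of $F$, with triangles adjacent when they share an edge. It also has a node for each edge of an attachment. Consecutive edges are joined, except at the base vertex, where they are joined to one triangle containing that vertex. Let $M_v$ be induced by the nodes whose triangle or edge contains $v$. This is a unit model with $\beta$ cycles. It has $k$ leaves, because every outermost triangle receives the attachment of its newest vertex.

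(a) Take $\ell=100h^2$, and suppose $B$ has at most $\beta$ cycles and $s+r<h+2$. Then $B$ enters every attachment, so it contains all vertices of $F$.

Suppose $B$ omits part of an attached cycle. The omitted arc has length at most $2r+1$. Comparing the two distances between its ends gives $\ell\le(s+1)(2r+1)+r$, which is false. So $B$ contains all $\beta$ attached cycles, and $B\cap F$ is a spanning tree of $F$.

The duals of the other edges of $F$ form a spanning tree of the planar dual. Its path from the central triangle to the outer face visits $h+1$ triangles and leaves through an outer edge $e$. The fundamental cycle of $e$ encloses these triangles and has no vertex inside it, so it has at least $h+3$ edges. The ends of $e$ are thus at $B$-distance at least $h+2>s+r$, a contradiction. Finally, $h+2>\log_2(k+\beta)-1$.

(b) For fixed $s,r$ and large $\ell$, the same argument forces all $\beta$ cycles into $B$. For the leaves, attach $k+\beta$ long paths instead. In the model, add a cycle at the far end of $\beta$ of these paths, and include it in the subgraph of the last vertex. The model again has $k$ leaves and $\beta$ cycles, while $B$ has a leaf on each of the $k+\beta$ paths. ■

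## References

M. Aanjaneya, F. Chazal, D. Chen, M. Glisse, L. Guibas, and D. Morozov. Metric graph reconstruction from noisy data. *International Journal of Computational Geometry and Applications*, 22, 2012.

S. Albrechtsen, R. Diestel, A.-K. Elm, E. Fluck, R. W. Jacobs, P. Knappe, and P. Wollan. A structural duality for path-decompositions into parts of small radius. arXiv:2307.08497, 2023.

S. Albrechtsen, M. Bonamy, R. Bourneuf, and J. Davies. The coarse Erdős–Pósa theorem. arXiv:2609.29414, 2026.

O. Bendele and D. Rautenbach. Additive tree $O(\rho\log n)$-spanners from tree breadth $\rho$. arXiv:2002.12103, 2020.

E. Berger and P. Seymour. Bounded-diameter tree-decompositions. *Combinatorica*, 44, 2024.

J. Carmesin. Local 2-separators. *Journal of Combinatorial Theory, Series B*, 156, 2022.

D. Chakraborty and Y. Vaxès. Additive quasi-isometry via rooted graph partitions and layering partition. arXiv:2609.36186, 2026.

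F. Chazal and J. Sun. Gromov–Hausdorff approximation of metric spaces with linear structure. arXiv:1305.1172, 2013.

V. Chepoi and F. F. Dragan. A note on distance approximating trees in graphs. *European Journal of Combinatorics*, 21, 2000.

D. Coppersmith and M. Elkin. Sparse sourcewise and pairwise distance preservers. *SIAM Journal on Discrete Mathematics*, 20, 2006.

R. Diestel and D. Kühn. Graph minor hierarchies. *Discrete Applied Mathematics*, 145, 2005.

F. F. Dragan and E. Köhler. An approximation algorithm for the tree $t$-spanner problem on unweighted graphs via generalized chordal graphs. *Algorithmica*, 69, 2014.

M. Elkin and S. Matar. Ultra-sparse near-additive emulators. arXiv:2106.01036, 2021.

M. Elkin and D. Peleg. $(1+\epsilon,\beta)$-spanner constructions for general graphs. *SIAM Journal on Computing*, 33, 2004.

Y. Emek and D. Peleg. Approximating minimum max-stretch spanning trees on unweighted graphs. *SIAM Journal on Computing*, 38, 2008.

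D. Kratsch, H.-O. Le, H. Müller, E. Prisner, and D. Wagner. Additive tree spanners. *SIAM Journal on Discrete Mathematics*, 17, 2003.

J. F. Manning. Geometry of pseudocharacters. *Geometry & Topology*, 9, 2005.

F. Mémoli and O. B. Okutan. Metric graph approximations of geodesic spaces. arXiv:1809.05566, 2018.

G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.

G. L. Miller, R. Peng, A. Vladu, and S. C. Xu. Improved parallel algorithms for spanners and hopsets. In *SPAA*, 2015.

R. Vandaele, Y. Saeys, and T. De Bie. Mining topological structure in graphs through forest representations. *Journal of Machine Learning Research*, 21, 2020.
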